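# The Price of Steepest Guidance: Tight Approximation Ratios for Non-linear Reward Functionals

Claude

*Autonomous unpublished manuscript*

## Abstract

Steepest guidance (Takakura et al., 2026) aligns a flow or diffusion model with a non-linear reward functional by taking the best local step at each time. It is known never to decrease the reward minus $1/\lambda$ times the path KL divergence. We determine what fraction of the optimal improvement it can guarantee. For concave rewards with curvature $L\ge1/\lambda$, effective rank $m$, and first variation of oscillation at most $1/\lambda$, the fraction is $\Theta(1/(\lambda L\log m))$. This is tight for every data distribution, in every dimension, and no schedule of guidance strengths does better. The logarithm is caused by updating the first variation during generation: freezing it guarantees a fraction $\Omega(1/(\lambda L))$. The lower bound embeds a Gauss–Seidel sweep in an arbitrary pretrained model.

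## 1 Introduction

Many goals in generative modeling, such as diversity or agreement with prescribed moments, are properties of the output distribution. They are described by a non-linear reward functional $R[\mu]$. The optimal guidance for such a reward depends on the first variation of $R$ at the unknown optimum, so it cannot be computed directly.

Takakura et al. (2026) avoid this circularity with *steepest guidance*, which follows the first variation at the currently predicted output distribution. They prove that the resulting improvement is non-negative. For a regularized variant, they also prove convergence as the strength tends to infinity, under log-Sobolev and regularity assumptions. These results do not compare steepest guidance itself with the optimal control. Can "non-negative" be improved to "a constant fraction of the optimum", at least for smooth concave rewards and a well-chosen schedule?

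We show that it cannot, and we find the correct fraction. A generative model resolves coarse features before fine ones, and a resolved feature is expensive to change. A greedy rule therefore adjusts each scale once, in a fixed order. When the reward couples the scales, the rule reacts to imbalances that later scales would have cancelled. We obtain three results.

- **A guarantee for every model.** With a suitable constant strength, steepest guidance collects a fraction $\Omega(1/(\lambda L\log m))$ of the optimal improvement (Theorem 1). If the first variation is never updated, the logarithm disappears (Proposition 1).
- **A matching lower bound for every model.** For each data distribution, some linear reward plus a Rao quadratic entropy limits every schedule to $O(1/(\lambda L\log m))$. For the locally optimal strength $\lambda$, the tight fraction is $\Theta(1/(\lambda L\log m)^2)$ once $m\ge(\lambda L)^2$ (Theorem 2).
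- **A well-conditioned example.** For Gaussian data and a quadratic reward whose condition number is arbitrarily close to one, plain and regularized steepest guidance can both miss almost all of an improvement of order one (Theorem 3).

### 1.1 Related Work

**Guarantees for guidance.** Jiao et al. (2025) prove an improvement identity for linear rewards, and Takakura et al. (2026) extend it to functionals. For pointwise rewards, Dandapanthula and Boffi (2026) analyze finite-sample bias, and Huang et al. (2026) compare greedy and optimal control in a Gaussian model. Howard and Nüsken (2026) design a different, mean-field procedure for distributional rewards. The fine-tuning method of De Santi et al. (2025) holds the first variation fixed within each round, as our Proposition 1 does. We know of no earlier approximation ratio for steepest guidance with non-linear rewards.

**Triangular truncation.** Taking the lower triangular part of a matrix can increase its norm by a logarithmic factor (Kwapień and Pełczyński, 1970). Oswald (1994) showed that this factor governs successive over-relaxation, with Toeplitz examples for a relaxation parameter common to all coordinates. Oswald and Zhou (2015) replaced the dimension by the rank, and Sun and Hong (2015) used the same factor for block coordinate descent.

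These are the closest precedents for our bounds. Our upper estimate uses the classical dyadic decomposition of Rademacher and Menshov. The new steps are to control that decomposition under the guided law, to realize a sweep inside any given model, and to defeat step sizes chosen separately for each coordinate.

## 2 Preliminaries

Let $\mathcal P$ be the set of distributions on $\mathbb R^d$ with a density, finite entropy and finite second moment. We fix a data distribution $\pi_1\in\mathcal P$, a cutoff $\varepsilon\in(0,1)$ and $\lambda>0$. We write $\mu(\psi)=\int\psi\,d\mu$ and $\operatorname{osc}\psi=\sup\psi-\inf\psi$.

### 2.1 Flow and Diffusion-based Models

The base process $dY_t=b_t(Y_t)dt+\sigma_tdW_t$, $t\in[\varepsilon,1]$, has path law $\mathbb P$ and marginals $\pi_t$. At each time,
$$Y_t=a_t(Y_1+\rho_tZ),\qquad Z\sim\mathcal N(0,I)\text{ independent of }Y_1.$$
The triple $(a_t,\rho_t,\sigma_t^2)$ is $\big(t,\frac{1-t}t,\frac{2(1-t)}t\big)$ for the memoryless flow model and $\big(\sqrt t,\sqrt{\frac{1-t}t},\frac1t\big)$ for the diffusion model. All our results hold for both.

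Put $\tau_t=-2\log\rho_t$ and $u_t^\psi(y)=\mathbb E_{\mathbb P}[\psi(Y_1)\mid Y_t=y]$. Differentiating Bayes' formula gives
$$\sigma_t\nabla u_t^\psi(y)=-\sqrt{\dot\tau_t}\,\operatorname{Cov}\big(\psi(Y_1),Z\mid Y_t=y\big).\tag{1}$$

### 2.2 Alignment and Steepest Guidance

A guidance $g_t$ is added to the drift, and the initial law is kept. Let $\mathbb Q$ be the guided path law. Let $\mathbb Q_t$ be the path law when guidance is switched off at time $t$, and let $\mu_t$ be its terminal marginal. Thus $\mu_\varepsilon=\pi_1$, and $\mu_1$ is the output distribution. Define
$$k(s,t)=\int_s^t\mathbb E_{\mathbb Q}\frac{|g_{t'}(Y_{t'})|^2}{2\sigma_{t'}^2}\,dt'.$$
We consider only *admissible* guidance, meaning $k(\varepsilon,1)<\infty$. By Girsanov's theorem and data processing, $k(s,t)=\mathrm{KL}(\mathbb Q_t\mid\mathbb Q_s)\ge\mathrm{KL}(\mu_t\mid\mu_s)$.

The improvement in the control objective of Takakura et al. and its optimum are
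$$\mathcal G(g)=R[\mu_1]-R[\pi_1]-\tfrac1\lambda\mathrm{KL}(\mathbb Q\mid\mathbb P),\qquad\mathcal G^*=\sup_g\mathcal G(g).$$
Write $\varphi_\mu$ for the first variation of $R$ at $\mu$. *Steepest guidance with schedule* $\ell_t\ge0$ is
$$g^\ell_t=\ell_t\,\sigma_t^2\,\nabla u_t^{\varphi_{\mu_t}}.$$
The locally optimal choice is $\ell_t\equiv\lambda$. We allow every measurable schedule, chosen with full knowledge of $R$ and $\pi_1$. This includes guidance windows and feedback from $\mu_t$.

For a bounded map $\psi$ into a separable Hilbert space, define
$$C_t^\psi=\sigma_t^2\,\mathbb E_{\mathbb Q}\big[\nabla u_t^\psi(\nabla u_t^\psi)^\top(Y_t)\big].$$
If $g_t=\sigma_t^2(\nabla u_t^\psi)^\top h_t$ with $h_t$ deterministic, Itô's formula gives
$$\frac d{dt}\mu_t(\psi)=C_t^\psi h_t,\qquad k(s,t)=\frac12\int_s^t\langle h,C^\psi h\rangle.\tag{2}$$
Lemma 1 in Appendix A supplies the integrability needed here.

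### 2.3 The Reward Class

**Definition 1.** Let $L,D>0$ and $m\ge1$. The class $\mathcal R(L,m,D)$ consists of the functionals $R[\mu]=f(\mu(\phi))$ with $\mathcal G^*>0$ that satisfy the following.

1. The feature map $\phi$ takes values in a separable Hilbert space, and $\|\phi\|^2\le mL$.
2. The function $f$ is concave and $\nabla f$ is $1$-Lipschitz.
3. Every $\mu$ in $\mathcal B=\{\mu:\mathrm{KL}(\mu\mid\pi_1)\le\lambda\mathcal G^*\}$ has $\operatorname{Cov}_\mu(\phi)\preceq LI$ and $\operatorname{osc}\varphi_\mu\le D$.

Here $\varphi_\mu=\langle\nabla f(\mu(\phi)),\phi\rangle$. The parameter $L$ measures the curvature of $R$ relative to KL. The parameter $m$ compares the total size of the features with their top covariance eigenvalue, so it plays the role of an effective rank. Examples include Rao's quadratic entropy and negative squared MMD for bounded kernels, with or without an added bounded linear reward.

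For every constant strength, steepest guidance is well defined and admissible on this class (Lemma 3).

## 3 Approximation Guarantee for Steepest Guidance

We first turn the improvement theorem of Takakura et al. into a comparison with the optimum. No functional inequality for $\pi_1$ is needed.

**Theorem 1.** *Let $R\in\mathcal R(L,m,D)$ and $\kappa=\lambda\max\{2L,D\}\log_2\big(8m(1+\lambda D)\big)$. For every constant strength $\ell\in(0,\lambda]$,*
$$\mathcal G(g^\ell)\ \ge\ \frac{e^{-\lambda D}}2\cdot\frac{\ell/\lambda}{(1+\kappa\ell/\lambda)^2}\ \mathcal G^*.$$

The proof is in Appendix B. When $\lambda D\le1$, the strength $\ell=\lambda$ gives a fraction of order $(1+\kappa)^{-2}$. The smaller strength $\ell=\lambda/(1+\kappa)$ gives order $(1+\kappa)^{-1}$.

The dependence on $m$ comes from the motion of $\varphi_{\mu_t}$, and it vanishes when that motion is suppressed.

**Proposition 1.** *Let $R\in\mathcal R(L,m,D)$ with $\lambda D\le1$. The frozen guidance $g_t=\frac{\lambda}{1+2\lambda L}\sigma_t^2\nabla u_t^{\varphi_{\pi_1}}$ satisfies*
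$$\mathcal G(g)\ge\frac{\mathcal G^*}{7(1+2\lambda L)}.$$

Appendix C gives the proof. The next section shows that the gap between the two guarantees is real.

## 4 Matching Lower Bounds

Identify $\mathbb C^n$ with $\mathbb R^{2n}$, with $\langle x,y\rangle=\operatorname{Re}x^*y$. Let $P_j$ be the projection onto the $j$th complex coordinate. For $p\in\mathbb C^n$ and a Hermitian $A\succeq0$ with positive diagonal, put
$$F(x)=\langle p,x\rangle-\tfrac12\langle x,Ax\rangle.$$
Let $A_<$ be the strictly lower triangular part of $A$. We call $x$ a *sweep* if
$$A_{jj}x_j=\alpha_j(p-A_<x)_j\quad\text{with }\alpha_j\in[0,1],\qquad j=1,\dots,n.\tag{3}$$
This is one Gauss–Seidel pass from the origin, with a separate relaxation parameter for each coordinate.

### 4.1 Steepest Guidance as a Gauss–Seidel Sweep

A path $C_t$ of positive semidefinite $2n\times2n$ matrices is *$\delta$-separated* if $[\varepsilon,1]$ splits into consecutive intervals $I_1,\dots,I_n$ and there is a function $c_t\ge0$ with
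$$\int_{I_j}c_t\,dt=1\ \text{ for all }j,\qquad\sum_j\int_{I_j}\|C_t-c_tP_j\|\,dt\le\delta.$$
Lacunary trigonometric functions are classically known to behave like martingale differences. Here they give separated features in any model.

**Proposition 2.** *For every $\pi_1\in\mathcal P$, $n\ge1$ and $\delta>0$, there are $k_0>0$ and frequencies $\omega_1,\dots,\omega_n$ with the following property. Let $\chi(y)=\sqrt2\,(e^{i\omega_jy^{(1)}})_{j\le n}$, where $y^{(1)}$ is the first coordinate of $y$. Then $\operatorname{Cov}_{\pi_1}(\chi)\preceq\frac32I$, and $C^\chi$ is $\delta$-separated for every guidance with $\mathrm{KL}(\mathbb Q\mid\mathbb P)\le k_0$.*

On separated features, even an unbounded schedule can do little more than one sweep.

**Proposition 3.** *Fix $A$, $p$ and $B>0$. Let $C$ be $\delta$-separated with $\delta\le1$. Suppose that $x(t)$ is absolutely continuous, $x(\varepsilon)=0$, and*
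$$\dot x=\ell_tC_t(p-Ax)-\sum_j\zeta_j(t)P_jx,\qquad\ell_t,\ \zeta_j(t)\ge0.$$
*Suppose also that $\dot x=C_t^{1/2}w_t$ with $\int|w_t|^2dt\le B$. Then $x(1)$ is within $O(\delta^{1/4})$ of a sweep, with a constant depending only on $A,p,B$.*

*If $\zeta_j\equiv0$ and $\ell_t\equiv\nu$, then $x(1)$ is within $O(\delta)$ of the sweep with $\alpha_j=1-e^{-\nu A_{jj}}$, with a constant depending only on $A,p,\nu$.*

These two propositions are proved in Appendices D and E.

### 4.2 A Quadratic That Defeats Every Sweep

For $n\ge2$, let $H_{jk}=i/(j-k)$ when $j\ne k$, and $H_{jj}=0$. This matrix is Hermitian, and $\|H\|\le\pi$ by Hilbert's inequality (Schur, 1911). Put
$$v=n^{-1/2}(1,\dots,1)^\top,\qquad A^\circ=(I-vv^*)(I+H/\pi)(I-vv^*).$$
Then $0\preceq A^\circ\preceq2I$ and $A^\circ v=0$.

**Proposition 4.** *Let $p=v$.*

*(a) If $A=I+\gamma H/\pi$ with $0<\gamma\le1$, every sweep has $F(x)\le(2\pi+3)/(\gamma\log n)$.*

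*(b) If $A=A^\circ$, every sweep has $F(x)\le44/\log n$. Moreover, $A^\circ_{jj}=1-1/n$ and $\operatorname{Im}v^*A^\circ_<v\ge\frac{\log n}{2\pi}-\frac32$.*

The proof, in Appendix F, rests on an invariant. A step size changes the modulus of a complex step but cannot change its phase. Hence $\operatorname{Im}x^*(p-A_<x)=0$ for all step sizes, and for these matrices this constraint prevents progress along $v$.

### 4.3 Tightness for Every Pretrained Model

**Theorem 2.** *Let $\pi_1\in\mathcal P$, $\lambda,L,D>0$, and an integer $m\ge2$ be given.*

*(a) There is $R\in\mathcal R(L,m,D)$ such that every schedule $\ell$ satisfies*
$$\mathcal G(g^\ell)\le\frac{360}{\lambda L\log m}\,\mathcal G^*.$$

*(b) If $1\le\lambda L\le\sqrt m$, there is $R\in\mathcal R(L,m,D)$ such that, for an absolute constant $c_0$,*
$$\mathcal G(g^\lambda)\le\frac{c_0}{(\lambda L\log m)^2}\,\mathcal G^*.$$

*In both cases, $R$ is a linear reward plus Rao's quadratic entropy for a trigonometric kernel. Its first variation and the gradient of that variation are bounded uniformly in $\mu$, as Takakura et al. assume.*

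Appendix G contains the proof. Together with Theorem 1, this determines both ratios.

**Corollary 1.** *Let $\lambda D\le1\le\lambda L$, and let $m\ge2$ be an integer. For every $\pi_1\in\mathcal P$, up to absolute constants,*
$$\inf_{R\in\mathcal R(L,m,D)}\ \sup_\ell\frac{\mathcal G(g^\ell)}{\mathcal G^*}\asymp\frac1{\lambda L\log m}.$$
*If also $m\ge(\lambda L)^2$, then*
$$\inf_{R\in\mathcal R(L,m,D)}\frac{\mathcal G(g^\lambda)}{\mathcal G^*}\asymp\frac1{(\lambda L\log m)^2}.$$

Thus no assumption on the data alone, such as log-concavity or low dimension, improves the guarantee. Constant schedules are already optimal up to a constant factor. At $\lambda L=1$, the worst-case fraction tends to zero as $m$ grows, while frozen guidance always collects at least $1/21$.

### 4.4 Large Gaps and Regularized Steepest Guidance

The rewards in Theorem 2 have high frequencies and a small optimal improvement. For anisotropic Gaussian data, the same failure occurs with linear features and an improvement of order one.

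It also affects the regularized method of Takakura et al., which targets $J_\eta=R-\frac1\eta\mathrm{KL}(\cdot\mid\pi_1)$. That method adds the drift $\frac\ell\eta\sigma_t^2\nabla\log\pi_t$ to $g^\ell$ and multiplies the noise by $\sqrt{1+2\ell/\eta}$.

**Theorem 3.** *Let $n\ge2$, $0<\gamma\le\frac12$ and $B\ge1$. Take $p=v$ and $A=I+\gamma H/\pi$, whose spectrum lies in $[1-\gamma,1+\gamma]$. There is a Gaussian $\pi_1=\mathcal N(0,\Sigma)$ on $\mathbb R^{2n}$ such that $R[\mu]=F(\Sigma^{-1/2}\mathbb E_\mu Y)$ has the following properties.*

*(a) Some guidance with path KL at most $\frac12$ increases $R$ by at least $0.49$. Also, $\sup J_\eta-J_\eta(\pi_1)\ge\frac{\eta}{2(1+\eta)}$.*

*(b) Steepest guidance with any schedule and path KL at most $B$ increases $R$ by at most $10/(\gamma\log n)$.*

*(c) Regularized steepest guidance with any $\eta>0$ and any constant strength $\ell\le B$ increases $R$, and hence $J_\eta$, by at most $10/(\gamma\log n)$.*

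We prove this in Appendix H. The covariance $\Sigma$ is chosen after $B$, so the theorem is consistent with convergence as $\ell\to\infty$ on a fixed instance.

In this example $\varphi_{\mu_t}$ is linear and the posterior is Gaussian. Therefore $\nabla_y\log\mathbb E[e^{\ell\varphi_{\mu_t}(Y_1)}\mid Y_t=y]=\ell\nabla u_t^{\varphi_{\mu_t}}(y)$. Using the exact Doob guidance of the current first variation gives the same dynamics and the same loss.

## 5 Conclusion

For $\lambda D\le1\le\lambda L$, we determined the worst-case approximation ratio of steepest guidance up to absolute constants, separately for every data distribution. The loss comes from visiting coupled scales once in a fixed order, and scheduling cannot remove it. Our results concern the ideal continuous-time, infinite-particle dynamics. We have not optimized the constants, and we do not claim that the dependence on large $\lambda D$ in Theorem 1 is sharp.

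## A Auxiliary Lemmas

We repeatedly use the entropy inequality $\mathbb E_{\mathbb Q}U\le\mathrm{KL}(\mathbb Q\mid\mathbb Q')+\log\mathbb E_{\mathbb Q'}e^U$.

**Lemma 1 (Change of measure).** *Let $\psi$ take values in a ball of radius $r$, and set $X_{s,t}=\int_s^t\sigma_{t'}^2\|\nabla u_{t'}^\psi(Y_{t'})\|_{\rm HS}^2\,dt'$. Write $\bar X=\mathbb E_{\mathbb Q_s}X_{s,t}$. Then $\bar X\le\operatorname{tr}\operatorname{Cov}_{\mu_s}(\psi)$, $\mathbb E_{\mathbb Q_s}e^{X_{s,t}/(2r^2)}\le2$, and*
$$\tfrac12\bar X-2r^2k(s,t)\ \le\ \mathbb E_{\mathbb Q}X_{s,t}\ \le\ 2\bar X+2r^2k(s,t).$$

*Proof.* Work under $\mathbb Q_s$. After time $s$, the process $u^\psi(Y)$ is a martingale that stays in the ball and ends at $\psi(Y_1)$. The trace of its quadratic variation is $X$. This proves the first claim and gives $\mathbb E[X_{t',t}\mid\mathcal F_{t'}]\le r^2$ for $s\le t'\le t$.

We now use the standard energy argument. Conditioning in $X_{s,t}^j=j\int_s^tX_{t',t}^{j-1}\,dX_{s,t'}$ and inducting on $j$ gives $\mathbb E[X_{t',t}^j\mid\mathcal F_{t'}]\le j!\,r^{2j}$ and $\mathbb EX_{s,t}^j\le j!\,r^{2j-2}\bar X$. The exponential series and the bound $e^{-z}\le1-z+z^2/2$ for $z\ge0$ yield
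$$\mathbb Ee^{X_{s,t}/(2r^2)}\le1+\bar X/r^2\le2,\qquad\mathbb Ee^{-X_{s,t}/(2r^2)}\le1-\bar X/(4r^2).$$
Apply the entropy inequality to $\mathbb Q_t$ and $\mathbb Q_s$. The variable $X_{s,t}$ has the same law under $\mathbb Q_t$ and $\mathbb Q$, so both bounds follow. ∎

**Lemma 2 (Displacement of the feature mean).** *For $R\in\mathcal R(L,m,D)$ and $\mu,\mu'\in\mathcal B$,*
$$\|\mu'(\phi)-\mu(\phi)\|^2\le4L\,\mathrm{KL}(\mu'\mid\mu).$$

*Proof.* The midpoint $\bar\mu=(\mu+\mu')/2$ belongs to $\mathcal B$. Let $\psi$ be the component of $\phi$ along a unit vector, centered under $\bar\mu$. Cauchy–Schwarz gives
$$|\mu'(\psi)-\mu(\psi)|^2\le\int(\sqrt{\mu'}-\sqrt\mu)^2\int\psi^2(\sqrt{\mu'}+\sqrt\mu)^2\le\mathrm{KL}(\mu'\mid\mu)\cdot4\bar\mu(\psi^2),$$
and $\bar\mu(\psi^2)\le L$. ∎

**Lemma 3 (Well-posedness).** *For bounded $\psi$ and bounded deterministic $h_t$, the guidance $\sigma_t^2(\nabla u_t^\psi)^\top h_t$ is admissible. For $R\in\mathcal R(L,m,D)$ and constant $\ell$, steepest guidance exists and is unique.*

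*Proof.* Let $\|\psi\|\le r$. The $\mathbb P$-martingale $\int\langle h_t,du_t^\psi(Y_t)\rangle$ has BMO norm at most $r\sup\|h\|$. The stochastic exponential of a continuous BMO martingale is uniformly integrable and is bounded in some $L^q$, $q>1$, with $q$ and the bound depending only on a bound for the BMO norm (Kazamaki, 1994, Theorems 2.3 and 3.1). This defines the guided law $\mathbb Q^h$. Its KL divergence is bounded uniformly over bounded sets of $h$.

By (1), $\operatorname{tr}C_t^\psi\le\dot\tau_tr^2\,\mathbb E_{\mathbb Q^h}\mathbb E_{\mathbb P}[|Z|^2\mid Y_t]$. The entropy inequality and Jensen's inequality bound this by a constant times $\dot\tau_t$. Pinsker's inequality and Girsanov's theorem then give
$$\|\mu^h_t(\psi)-\mu^{h'}_t(\psi)\|^2\le2r^2\,\mathrm{KL}(\mathbb Q^h_t\mid\mathbb Q^{h'}_t)\le\text{const}\int_\varepsilon^t\|h_s-h_s'\|^2\dot\tau_s\,ds.$$
Take $\psi=\phi$. The map $h\mapsto(\ell\nabla f(\mu_t^h(\phi)))_t$ has bounded range. By the last display, its Picard iterates converge locally uniformly on $[\varepsilon,1)$ to its unique fixed point. ∎

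## B Proof of Theorem 1

**Bounding the optimum.** Let $\varphi=\varphi_{\pi_1}$, $U=\varphi(Y_1)-u_\varepsilon^\varphi(Y_\varepsilon)$ and $S=\mathbb E_{\mathbb P}U^2$. Concavity gives $R[\mu_1]-R[\pi_1]\le\mathbb E_{\mathbb Q}U$ for any guidance. Since $|U|\le D$ and $\mathbb E_{\mathbb P}U=0$, the entropy inequality yields
$$\mathcal G^*\le\tfrac1\lambda\log\mathbb E_{\mathbb P}e^{\lambda U}\le\tfrac\lambda2e^{\lambda D}S.\tag{4}$$

**The guided trajectory.** Let $\theta_t=\nabla f(\mu_t(\phi))$. Define the seminorm $\|h\|_C^2=\int_\varepsilon^1\langle h_t,C_t^\phi h_t\rangle dt$, and put $\Gamma=\|\theta\|_C^2$ and $k=k(\varepsilon,1)$. By (2),
$$R[\mu_1]-R[\pi_1]=\ell\Gamma,\qquad k=\ell^2\Gamma/2,\qquad\mathcal G(g^\ell)\ge\ell\Gamma/2\ge k/\lambda.\tag{5}$$
Hence $k\le\lambda\mathcal G^*$, so every $\mu_t$ lies in $\mathcal B$. Lemma 2 gives
$$\|\theta_t-\theta_s\|^2\le4L\,k(s,t).\tag{6}$$
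Concavity gives $\ell\Gamma\le D$, so $k\le\lambda D$. Lemma 1 with $\psi=\phi$ then shows that $\int\operatorname{tr}C_t^\phi dt\le2mL(1+\lambda D)$.

**Dyadic decomposition.** Put $\bar L=\max\{2L,D\}$ and $J=\lceil\log_2(m(1+\lambda D))\rceil$. Bisect $[\varepsilon,1]$ recursively, to depth $J$, into halves of equal mass for the measure $\operatorname{tr}C_t^\phi\,dt$. Each interval of level $J$ has mass at most $2L$. Let $\theta^{(j)}_t$ be the value of $\theta$ at the left endpoint of the level-$j$ interval containing $t$. By (6),
$$\|\theta-\theta^{(J)}\|_C^2\le8L^2k\le2\bar L^2k.$$

Now take an interval $[s,t]$ of level $j<J$, bisected at $s'$. The difference $\theta^{(j+1)}-\theta^{(j)}$ is zero on the left half and equals $\theta_{s'}-\theta_s$ on the right half. The function
$$\psi=\langle\theta_{s'}-\theta_s,\phi\rangle=\varphi_{\mu_{s'}}-\varphi_{\mu_s}$$
has oscillation at most $2D$. By (6), $\operatorname{Var}_{\mu_{s'}}\psi\le4L^2k(s,s')$. Lemma 1 on $[s',t]$ bounds this interval's contribution to the squared seminorm by
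$$8L^2k(s,s')+2D^2k(s',t)\le2\bar L^2k(s,t).$$
Since $k(\cdot,\cdot)$ is additive, $\|\theta^{(j+1)}-\theta^{(j)}\|_C^2\le2\bar L^2k=\bar L^2\ell^2\Gamma$. The triangle inequality gives
$$\|\theta^{(0)}\|_C\le\big(1+(J+1)\ell\bar L\big)\sqrt\Gamma.$$

**Conclusion.** The lower bound in Lemma 1, with $\psi=\varphi$ and $r=D/2$, gives
$$\|\theta^{(0)}\|_C^2\ge S/2-D^2\ell^2\Gamma/4.$$
Therefore
$$\sqrt{S/2}\le\big(1+(J+\tfrac32)\ell\bar L\big)\sqrt\Gamma\le(1+\kappa\ell/\lambda)\sqrt\Gamma.$$
By (5), $\mathcal G(g^\ell)\ge\ell S/\big(4(1+\kappa\ell/\lambda)^2\big)$. Combining this with (4) proves the theorem. ∎

## C Proof of Proposition 1

Keep $\varphi$ and $S$ from Appendix B. Put $\ell=\lambda/(1+2\lambda L)$ and $k_t=k(\varepsilon,t)$. By (2), $\mu_t(\varphi)-\pi_1(\varphi)=2k_t/\ell$.

Suppose $k_t\le\lambda\mathcal G^*$. Smoothness of $f$ and Lemma 2 show that the guidance stopped at $t$ has objective improvement at least
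$$2k_t/\ell-2Lk_t-k_t/\lambda=k_t/\ell.$$
This forces $k_t\le\ell\mathcal G^*<\lambda\mathcal G^*$. By continuity the supposition holds up to $t=1$, and $\mathcal G(g)\ge k_1/\ell$.

Lemma 1 with $\psi=\varphi$ gives $2k_1/\ell^2\ge S/2-D^2k_1/2$. Using (4) and $\ell D\le\lambda D\le1$,
$$\mathcal G(g)\ge\frac{\ell S}{4+\ell^2D^2}\ge\frac{2}{5e}\cdot\frac\ell\lambda\,\mathcal G^*.$$
Since $2/(5e)>1/7$, the claim follows. ∎

## D Proof of Proposition 2

**One frequency, without guidance.** Put $U=Y_t/a_t=Y_1+\rho_tZ$. Let $q_U$ be the conditional density of $Z$ given $U$, and let $q_0$ be the standard normal density. Set $\Delta=\int|z|\,|q_U-q_0|\,dz$. By Cauchy–Schwarz,
$$\mathbb E\Delta^2\le2\int|z|^2q_0(z)\,\big\|\pi_1(\cdot-\rho_tz)-\pi_1*\mathcal N(0,\rho_t^2I)\big\|_{L^1}\,dz.$$
This tends to zero as $t\to1$, by continuity of translations in $L^1$ and dominated convergence.

Let $\chi_\omega(y)=\sqrt2e^{i\omega y^{(1)}}$ and $\xi=\omega\rho_t$. Since $\chi_\omega(Y_1)=\chi_\omega(U)e^{-i\xi Z^{(1)}}$, replacing $q_U$ by $q_0$ gives
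$$\operatorname{Cov}(\chi_\omega(Y_1),Z\mid U)=-i\chi_\omega(U)\,\xi e^{-\xi^2/2}\,(1,0,\dots,0)+O(\Delta),$$
uniformly in $\omega$. View $-i\chi_\omega(U)$ as a vector in $\mathbb R^2$. Its second moment matrix differs from $I_2$ in norm by
$$|\mathbb Ee^{2i\omega U^{(1)}}|\le|\mathbb Ee^{2i\omega Y_1^{(1)}}|,$$
which tends to zero as $\omega\to\infty$ by the Riemann–Lebesgue lemma.

Fix $K>1$ and let $T_\omega=\{t:1/K\le\omega\rho_t\le K\}$. This interval approaches $t=1$ as $\omega\to\infty$. By (1), uniformly on $T_\omega$,
$$C_t^{\chi_\omega}=\dot\tau_t\big(\xi^2e^{-\xi^2}I_2+o(1)\big).$$
Moreover, $\int_{T_\omega}\dot\tau_t\,dt=4\log K$ and $\int_{T_\omega}\dot\tau_t\xi^2e^{-\xi^2}dt=e^{-1/K^2}-e^{-K^2}$.

Given $\delta'>0$, choose $K$ large. For all large $\omega$, there is then a probability density $c^\omega$ on $T_\omega$ with
$$\int_{T_\omega}\|C_t^{\chi_\omega}-c_t^\omega I_2\|\,dt\le\delta'.$$
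By Lemma 1, $\int_\varepsilon^1\operatorname{tr}C_t^{\chi_\omega}dt\le2$. So the integral of the trace outside $T_\omega$ is at most $2\delta'$.

**Several frequencies.** Choose $\omega_1\ll\dots\ll\omega_n$, all large, so that the windows $T_{\omega_j}$ are disjoint. Choose the partition so that $T_{\omega_j}\subset I_j$, and put $c=\sum_jc^{\omega_j}$. The diagonal blocks of $C^\chi$ are controlled above. For the other blocks, positive semidefiniteness gives
$$\|P_jC^\chi_tP_l\|\le(\operatorname{tr}P_jC^\chi_tP_j)^{1/2}(\operatorname{tr}P_lC^\chi_tP_l)^{1/2}.$$
Integrating separately over $T_{\omega_j}$ and its complement gives at most $4\sqrt{\delta'}$ when $j\ne l$. Thus the unguided $C^\chi$ is $\delta/2$-separated for small $\delta'$.

Taking all $\omega_j$ and their gaps large also makes $\operatorname{Cov}_{\pi_1}(\chi)$ arbitrarily close to $I$, again by Riemann–Lebesgue.

**Adding guidance.** Let $X=X_{\varepsilon,1}$ be as in Lemma 1, with $\psi=\chi$ and $r^2=2n$. For any $N>0$, guidance changes $C^\chi$ in $L^1(dt)$ by at most
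$$\mathbb E_{\mathbb P}\Big[\Big|\frac{d\mathbb Q}{d\mathbb P}-1\Big|X\Big]\le2N\,\mathrm{TV}(\mathbb Q,\mathbb P)+\mathbb E_{\mathbb P}(X-N)_++\mathbb E_{\mathbb Q}(X-N)_+.$$
By the entropy inequality, each of the last two terms is at most $2r^2\big(k_0+\log\mathbb E_{\mathbb P}e^{(X-N)_+/(2r^2)}\big)$. The logarithm tends to zero as $N\to\infty$, by Lemma 1 and dominated convergence. Choose $N$ large and then $k_0$ small. Pinsker's inequality makes the total at most $\delta/2$. ∎

## E Proof of Proposition 3

For any orthogonal projection $P$ and measurable set $T$, Cauchy–Schwarz gives
$$\int_T|P\dot x|\,dt\le\Big(B\int_T\|PC_tP\|\,dt\Big)^{1/2}.$$
Hence $|x|\le\sqrt{B(n+1)}$, and the total variation of $x_j$ outside $I_j$ is at most $\sqrt{B\delta}$.

Define the exceptional set
$$E=\bigcup_j\{t\in I_j:\|C_t-c_tP_j\|>\sqrt\delta\,c_t\}.$$
Then $\int_Ec_t\,dt\le\sqrt\delta$ and $\int_E\|C_t\|dt\le2\sqrt\delta$. So the total variation of $x$ on $E$ is $O(\delta^{1/4})$.

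Fix $j$ and put $z_j=(p-A_<x(1))_j/A_{jj}$. During $I_j$, earlier coordinates are within $O(\sqrt\delta)$ of their final values, and later coordinates are $O(\sqrt\delta)$. On $I_j\setminus E$ we therefore have
$$\dot x_j=\ell_tc_tA_{jj}\big(z_j-x_j+O(\sqrt\delta)\big)-\zeta_jx_j.$$

For $t\in I_j$, let $y(t)$ be the integral of $\dot x_j$ over $(I_j\setminus E)\cap[\varepsilon,t]$. Then $y$ starts at zero, $\dot y=0$ almost everywhere on $E$, and $|y-x_j|=O(\delta^{1/4})$. Off $E$,
$$\dot y=\ell_tc_tA_{jj}(z_j-y+e_t)+\zeta_j(-y+e_t'),\qquad|e_t|,|e'_t|\le\bar e=O(\delta^{1/4}).$$

Let $\bar y$ be the projection of $y$ onto the segment $[0,z_j]$, and let $\varrho=|y-\bar y|$. Every point $z$ of the segment satisfies $\langle y-\bar y,z-y\rangle\le-\varrho^2$. Hence, off $E$,
$$\tfrac12\tfrac d{dt}\varrho^2=\langle y-\bar y,\dot y\rangle\le(\ell_tc_tA_{jj}+\zeta_j)\,\varrho\,(\bar e-\varrho).$$
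So $\varrho$ never exceeds $\bar e$, whatever the schedule.

It follows that $x_j(1)=\alpha_jz_j+O(\delta^{1/4})$ for some $\alpha_j\in[0,1]$. By induction on $j$, $x(1)$ is within $O(\delta^{1/4})$ of the solution of the triangular system (3) with these $\alpha_j$.

For the last claim, replace $C_t$ by $c_tP_j$ on each $I_j$. The resulting equation moves one coordinate at a time and ends exactly at the stated sweep. By Grönwall's inequality, the replacement changes the endpoint by $O(\delta)$. ∎

## F Proof of Proposition 4

Throughout, write $z=|v^*x|$.

**Two constraints on sweeps.** By (3), each number $\bar x_j(p-A_<x)_j$ is real and is at least $A_{jj}|x_j|^2$. Sum over $j$ and use $F(x)=\operatorname{Re}x^*(p-A_<x)-\frac12\sum_jA_{jj}|x_j|^2$. With $p=v$, this gives
$$\operatorname{Im}x^*A_<x=\operatorname{Im}x^*v\le z,\qquad\tfrac12\sum_jA_{jj}|x_j|^2\le F(x)\le z.\tag{7}$$

**A logarithmic inequality.** We claim that every $x\in\mathbb C^n$ satisfies
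$$2\operatorname{Im}x^*H_<x=\sum_{j\ne l}\frac{\bar x_jx_l}{|j-l|}\ \ge\ z^2\log n-\tfrac32|x|^2.\tag{8}$$
For $r\ge2$, let $c_r=\frac2{r(r^2-1)}$, which is the second difference of $1/r$. Telescoping shows that $\sum_{r\ge2}c_r(r-j)_+$ equals $1/j$ for $j\ge1$ and $3/2$ for $j=0$. Extend $x$ by zeros. Then
$$\sum_{j\ne l}\frac{\bar x_jx_l}{|j-l|}+\tfrac32|x|^2=\sum_{r\ge2}c_r\sum_{|T|=r}\Big|\sum_{j\in T}x_j\Big|^2,$$
where $T$ ranges over sets of $r$ consecutive integers.

Fewer than $n+r$ such sets meet $\{1,\dots,n\}$, and their sums add up to $r\sqrt n\,v^*x$. By Cauchy–Schwarz, the right side is at least
$$z^2\sum_{r\ge2}\frac{2n}{r(n+r)}=2z^2\sum_{r=2}^{n+1}\frac1r\ge z^2\log n.$$
This proves (8).

**Part (a).** By (7), $|x|^2\le2z$ and $\operatorname{Im}x^*H_<x\le\pi z/\gamma$. Then (8) gives $z^2\log n\le(2\pi/\gamma+3)z$. The claim follows from $F(x)\le z$.

**Part (b).** Put $h=Hv/\pi$. Its entries are purely imaginary, $v^*h=0$, and $|h|\le1$. Expanding the definition gives
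$$A^\circ=I+H/\pi-M,\qquad M=vv^*+vh^*+hv^*.$$
Thus $A_{jj}^\circ=1-1/n$. Also $\|M\|_{\rm HS}^2\le3$, so $\|M_<\|\le\sqrt{3/2}$. By (8), every $x$ satisfies
$$\operatorname{Im}x^*A_<^\circ x\ge\frac{\log n}{2\pi}z^2-\frac32|x|^2.$$
Taking $x=v$ gives the last claim. For a sweep, (7) gives $|x|^2\le4z$, and then $\frac{\log n}{2\pi}z^2\le7z$. Hence $F(x)\le14\pi/\log n\le44/\log n$. ∎

## G Proof of Theorem 2

**The reward.** Put $\nu=\lambda L/4$. Fix $N\le m$, a vector $p\in\mathbb C^N$, and a Hermitian matrix $0\preceq A\preceq2I$ with positive diagonal. Assume that $A$ has a unit null vector $\tilde v$ with $\tilde v^*p\ne0$. These objects are specified below.

For a small $\delta$, take $\chi$ and $k_0$ from Proposition 2 with $N$ frequencies. For $\beta>0$, chosen small after $\delta$, define
$$R[\mu]=\frac{L\beta^2}4F(x_\mu),\qquad x_\mu=\frac{\mu(\chi)-\pi_1(\chi)}\beta.$$
This is a linear reward plus Rao's entropy with kernel $\frac L4\langle\chi(y),A\chi(y')\rangle$. Its first variation is
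$$\varphi_\mu=\tfrac{L\beta}4\langle p-Ax_\mu,\chi\rangle,$$
a trigonometric polynomial whose coefficients are bounded uniformly in $\mu$. Conditions 1 and 2 of Definition 1 hold with $\phi=\sqrt{L/2}\,\chi$, since $\|\phi\|^2=NL$ and $\nabla^2f=-A/2$.

**A KL budget.** Consider any guidance with $\mathcal G(g)\ge0$, and put $k=k(\varepsilon,1)$. Pinsker's inequality gives
$$k/\lambda\le R[\mu_1]\le\tfrac{L\beta}4|p|\,|\mu_1(\chi)-\pi_1(\chi)|\le\tfrac{L\beta}2|p|\sqrt{Nk}.$$
Set $B=8\nu^2N|p|^2$, which does not depend on $\delta$ or $\beta$. It follows that
$$k\le B\beta^2/2,\qquad\lambda\mathcal G^*\le B\beta^2/2.$$
Every $\mu\in\mathcal B$ is therefore within $O(\beta)$ of $\pi_1$ in total variation. For small $\beta$, this gives $\operatorname{Cov}_\mu(\chi)\preceq2I$ and $\operatorname{osc}\varphi_\mu=O(\beta)\le D$, which is condition 3. We also require $B\beta^2/2\le k_0$.

**A good guidance.** Let $y=\nu(\tilde v^*p)\tilde v$ and $g_t=\beta\sigma_t^2(\nabla u_t^\chi)^\top y$. This is admissible by Lemma 3. By (2), its path KL is $\frac\beta2\langle y,\mu_1(\chi)-\pi_1(\chi)\rangle=O(\beta)$, which is at most $k_0$ for small $\beta$. Hence $\bar C=\int C_t^\chi dt$ satisfies $\|\bar C-I\|\le\delta$. Using (2) again,
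$$\mathcal G^*\ge\frac{L\beta^2}4\Big(F(\bar Cy)-\frac{\langle y,\bar Cy\rangle}{2\nu}\Big)=\frac{L\beta^2}4\Big(\frac\nu2|\tilde v^*p|^2+O(\delta)\Big).\tag{9}$$
In particular $\mathcal G^*>0$, so $R\in\mathcal R(L,m,D)$.

**Steepest guidance.** It suffices to treat schedules with $\mathcal G(g^\ell)\ge0$. For these, $C^\chi$ is $\delta$-separated. By (2), the path $x(t)=x_{\mu_t}$ satisfies
$$\dot x=\tfrac{L\ell_t}4C_t^\chi(p-Ax)=(C_t^\chi)^{1/2}w_t,\qquad\int|w_t|^2dt=2k/\beta^2\le B.$$
Proposition 3 therefore applies, uniformly over these schedules.

**Part (a).** Take $N=n=m$, $A=A^\circ$ and $p=\tilde v=v$. Propositions 3 and 4(b) give
$$\mathcal G(g^\ell)\le R[\mu_1]\le\frac{L\beta^2}4\Big(\frac{44}{\log m}+O(\delta^{1/4})\Big).$$
Divide by (9). As $\delta\to0$, the resulting bound tends to $352/(\lambda L\log m)$. A small enough $\delta$ proves (a).

**Part (b).** If $m$ is below an absolute constant, then $\lambda L\log m$ is bounded, and the reward from (a) suffices. Otherwise let $n=\lfloor\sqrt m\rfloor$ and $q=\lceil\nu\rceil\le\lambda L$, so that $N=nq\le m$. Let $v_q\in\mathbb R^q$ be the normalized all-ones vector. With coordinates in lexicographic order, set
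$$A=A^\circ\otimes v_qv_q^\top,\qquad\tilde v=v\otimes v_q.$$
The diagonal entries of $A$ all equal $a=(1-1/n)/q\le1/\nu$. Choose
$$\alpha=1-e^{-\nu a},\qquad p=(a/\alpha)\tilde v+A_<\tilde v.$$
The sweep with all relaxation parameters equal to $\alpha$ is then $\tilde v$.

Since $A\tilde v=0$, we have $\operatorname{Re}\tilde v^*A_<\tilde v=-a/2$. Also $\alpha\ge\nu a/(1+\nu a)$. Therefore
$$F(\tilde v)=a/\alpha-a/2\le1/\nu+a/2\le2/\nu.$$
By (5), $\mathcal G(g^\lambda)=\frac12R[\mu_1]$. The last part of Proposition 3 gives $\mathcal G(g^\lambda)\le\frac{L\beta^2}4(1/\nu+O(\delta))$.

The diagonal $q\times q$ blocks of $A$ are real, so for large $m$,
$$|\tilde v^*p|\ge\operatorname{Im}\tilde v^*A_<\tilde v=\operatorname{Im}v^*A^\circ_<v\ge\frac{\log n}{2\pi}-\frac32\ge\frac{\log m}{8\pi}.$$
Dividing by (9) and taking $\delta$ small proves (b). ∎

## H Proof of Theorem 3

Take $\Sigma=\sum_js_j^2P_j$ and $\chi(y)=\Sigma^{-1/2}y$. Then $u_t^\chi(y)=\Lambda_ty$ for an invertible diagonal matrix $\Lambda_t$. Under $\mathbb P$, the process $M_t=\Lambda_tY_t$ is a Gaussian martingale with covariance
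$$V_t=\sum_jv_j(t)P_j,\qquad v_j(t)=\frac{s_j^2}{s_j^2+\rho_t^2}.$$
Under guidance, $dM_t=\Lambda_tg_t\,dt+\sigma_t\Lambda_t\,dW_t$. So (2) holds for this unbounded $\chi$ as well, with $C_t=\sigma_t^2\Lambda_t^2=\dot V_t$ independent of the guidance.

Choose the $s_j$ and times $\varepsilon=t_0<\dots<t_n=1$ successively so that $\rho_{t_{j-1}}\gg s_j\gg\rho_{t_j}$. Each $v_j(t)$ then rises from nearly $0$ to nearly $1$ within $[t_{j-1},t_j]$. Thus $C$ can be made $\delta$-separated for any given $\delta$.

**Part (a).** Use $h_t\equiv v$ in (2). The path KL is $\frac12\langle v,(I-V_\varepsilon)v\rangle\le\frac12$. Since $v^*Hv=0$, the reward increase is $F(v)+O(\delta)=\frac12+O(\delta)$.

Translating $\pi_1$ by $s\Sigma^{1/2}v$ increases $J_\eta$ by $s-\frac{s^2}2(1+1/\eta)$. Maximizing over $s$ gives the second claim.

**Part (b).** By (2), the path $x(t)=\mathbb EM_t$ satisfies the hypotheses of Proposition 3 with $\zeta_j=0$ and budget $2B$. Proposition 4(a) gives
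$$F(x(1))\le\frac{2\pi+3}{\gamma\log n}+O(\delta^{1/4}),$$
which is at most $10/(\gamma\log n)$ for small $\delta$.

**Part (c).** We have $\nabla\log\pi_t(y)=-\Lambda_tV_t^{-1}\Lambda_ty$. The regularized SDE is linear, and its extra noise does not affect the mean. Hence
$$\dot x=\ell C_t\big(p-Ax-\eta^{-1}V_t^{-1}x\big)=\ell C_t\nabla_x\mathcal V(t,x),$$
where $\mathcal V(t,x)=F(x)-\frac1{2\eta}\langle x,V_t^{-1}x\rangle$. This is the equation of Proposition 3 with $\zeta_j=\ell\dot v_j(t)/(\eta v_j(t))\ge0$.

It remains to check the budget. Put $w_t=\ell C_t^{1/2}\nabla_x\mathcal V$. Since $\partial_t\mathcal V\ge0$,
$$\ell\,\frac d{dt}\mathcal V(t,x(t))\ge|w_t|^2.$$
Moreover, $\mathcal V(\varepsilon,0)=0$ and $\mathcal V\le\max F\le\frac1{2(1-\gamma)}\le1$. So $\int|w_t|^2dt\le\ell\le B$. The estimate in part (b) now applies, uniformly in $\eta$ and $\ell\le B$. ∎
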